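\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Lower Bounds for HAC-Based Granger Causality Inference in High-Dimensional Linear Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A debiased LASSO test of Granger causality estimates a coefficient and a long-run variance. We ask how well this can be done with $T$ observations on a linear projection with $s=o(T/\log T)$ relevant controls, when $\tau$-mixing is imposed on one product of two series at a time. If the score has spectral smoothness $\varsigma$ and its mixing exponent is at most $\varsigma+1/2$, no estimator of the long-run variance converges uniformly faster than
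\[
T^{-\varsigma/(2\varsigma+1)}+\min\big\{s/\sqrt T,\ (s/T)^{\varsigma/(2\varsigma+1)}\big\},
\]
even if the relevant controls and the covariance matrix of the regressors are known. With sub-Gaussian tails, $s\log T=o(\sqrt T)$, and polynomial growth conditions on the dimension, a HAC estimator computed from LASSO residuals attains this rate within a factor $\log T$. This improves its known rate by a power of $T$. For the coefficient, we show that root-$T$ inference requires $s=O(\sqrt T)$, even with known Gaussian white noise controls. Both lower bounds come from a recoupling theorem for Gaussian designs.
\end{abstract}

\section{Introduction}

Whether one series helps to forecast another depends on what else the forecaster knows. Tests of causality in the sense of \citet{granger} are therefore run with many controls, and the fitted equation is seldom more than a linear projection. Its error is uncorrelated with the current regressors, but may depend on them in other ways.

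\citet{bgs}, henceforth BGS, develop inference for this setting. They debias the sparse-group LASSO in the manner of \citet{vdg} and studentize it with a heteroskedasticity and autocorrelation consistent (HAC) estimator.\footnote{See \citet{parzen}, \citet{nw}, and \citet{andrews} for the classical theory. We cite results of BGS by their numbers in the arXiv version.} Their mixing conditions are coordinatewise: each score, and each product of two regressors, is $\tau$-mixing with respect to its own past. With $p$ controls, sparsity $s$, bandwidth $M$, and spectral smoothness $\varsigma$, their bound on the error of the HAC estimator is at least of order
\begin{equation}\label{eq:bgs}
Ms\sqrt{\frac{\log p}{T}}+M^{-\varsigma},
\end{equation}
and their central limit theorem needs $s\log p=o(\sqrt T)$. Under near-epoch dependence and exact sparsity, the consistency conditions of \citet{asw} include $M^2s=o(\sqrt T)$.

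Existing lower bounds do not say whether these costs are real. The classical bound for spectral estimation, $T^{-\varsigma/(2\varsigma+1)}$, involves no controls.\footnote{See \citet{samarov}. \citet{potscher} shows that the problem is ill-posed over larger classes.} For a coefficient, \citet{caiguo} prove the bound $s\log p/T$ with independent data, but it comes from not knowing the support and the covariance matrix of the design. It disappears when that matrix is known; see also \citet{jm}. A known list of far more than $\sqrt T$ controls can be handled under independence \citep{cjn}, and under some forms of feedback after a bias correction \citep{ms}. One might therefore expect better estimators to remove most of the dependence on $s$.

In this paper, we show that under coordinatewise mixing they cannot. First, we prove that the long-run variance cannot be estimated faster than
\begin{equation}\label{eq:rate}
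r_T=T^{-\frac{\varsigma}{2\varsigma+1}}+\min\left\{\frac{s}{\sqrt T},\ \left(\frac sT\right)^{\frac{\varsigma}{2\varsigma+1}}\right\},
\end{equation}
provided that $s\log T=o(T)$ and the mixing exponent of the scores is at most $\varsigma+1/2$. For large $s$, this is the classical rate with $T/s$ observations in place of $T$. Second, with sub-Gaussian tails and growth conditions like those of BGS, we replace the factor $Ms$ in \eqref{eq:bgs} by $\sqrt M+\sqrt{s\min\{M,s\}}$, up to logarithms. The plug-in HAC estimator is then minimax within a factor $\log T$. Third, we show that root-$T$ tests of the coefficient do not exist once $s/\sqrt T\to\infty$, even in a white noise model with nothing to select.

The lower bounds exploit the fact that coordinatewise conditions leave the joint law of different scores free. They make no claim about frameworks, such as that of \citet{asw}, which restrict this law. Our class also omits two conditions that BGS use only for their central limit theorem; we discuss them in Section~\ref{sec:model}.

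Section~\ref{sec:main} states the assumptions and the three results. Section~\ref{sec:recoupling} presents the recoupling theorem behind the lower bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\paragraph{Notation:} We write $[p]=\{1,\dots,p\}$, $a\wedge b=\min\{a,b\}$, and $\one$ for a vector of ones. The $\ell_q$ norm is $|\cdot|_q$. For two series, $\langle f,g\rangle_T=T^{-1}\sum_{t=1}^Tf_tg_t$ and $\|f\|_T^2=\langle f,f\rangle_T$. The total variation distance is $\sup_A|P(A)-P'(A)|$. The constants $c,C$, and those implicit in $\lesssim$ and $O_P$, do not depend on $T,s,p$ or on the law within the class considered.

\section{Limits of HAC-based inference}\label{sec:main}

\subsection{Projection model}\label{sec:model}

Let $(y_t,z_t,x_t)_{t\in\Z}$ be strictly stationary, where $y_t$ is the outcome to be forecast, $z_t\in\R$ is the candidate cause, and $x_t\in\R^p$ collects the controls. Consider the projections
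\begin{align*}
y_t&=\theta z_t+x_t^\top\beta+u_t, & \E[u_tz_t]&=0,\quad \E[u_tx_t]=0,\\
z_t&=x_t^\top\gamma+v_t, & \E[v_tx_t]&=0.
\end{align*}
Granger non-causality is the hypothesis $\theta=0$. With $\sigma^2=\E v_t^2$, the long-run variance of interest is
\[
\Xi=\sum_{k\in\Z}\Gamma_k,\qquad \Gamma_k=\E[V_0V_k],\qquad V_t=u_tv_t/\sigma^2 .
\]
For a real process $(\xi_t)$ with $\mathcal M_t=\sigma(\xi_r:r\le t)$, the $\tau$-mixing coefficients are
\[
\tau_k=\sup_{l\ge1}\ \sup_{t+k\le t_1<\dots<t_l}\frac1l\,\E\sup_f\big|\E[f(\xi_{t_1},\dots,\xi_{t_l})|\mathcal M_t]-\E f(\xi_{t_1},\dots,\xi_{t_l})\big|,
\]
where $f$ ranges over functions that are $1$-Lipschitz for $|\cdot|_1$. Fix $a,b>1$, $\varsigma\ge1/2$, and a constant $C_0$ larger than a suitable absolute constant. Let $1\le s\le p$.

\begin{assumption}[Data]\label{as:data}
(i) $\E\exp(\xi^2/C_0)\le2$ for each $\xi\in\{u_t,v_t,z_t,x_{t,1},\dots,x_{t,p}\}$. (ii) Each of the processes $(u_tz_t)$, $(u_tx_{t,j})$, $(v_tx_{t,j})$, and $(v_t^2)$ has $\tau_k\le C_0k^{-a}$. (iii) Each product of two entries of $(z_t,x_t^\top)$ has $\tau_k\le C_0k^{-b}$.
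\end{assumption}

\begin{assumption}[Covariance and sparsity]\label{as:cov}
The second moment matrix $\Sigma$ of $(z_t,x_t^\top)^\top$ has no eigenvalue below $1/C_0$. The vectors $\beta$ and $\gamma$ have at most $s$ nonzero entries each, and $|\gamma|_1\le C_0$.
\end{assumption}

\begin{assumption}[Autocovariances]\label{as:auto}
$\sum_{k\in\Z}|k|^\varsigma|\Gamma_k|\le C_0$, and for every $k\in\Z$ we have $\sum_{t,r\in\Z}|\Cov(V_0V_k,V_tV_r)|\le C_0$.
\end{assumption}

Let $\mathcal P(s,p)$ be the class of laws satisfying Assumptions~\ref{as:data}--\ref{as:auto}. These are the distributional conditions of BGS for one tested coefficient, specialized to exact sparsity and light tails. The specialization only strengthens a lower bound.

We do not impose parts (i) and (vi) of their Assumption 2.5, and we do not claim that our examples satisfy them. The former bounds the conditional variance of the error, and the latter asks lagged products of two scores to be mixing.\footnote{With constants uniform in the lag $k$, part (vi) fails even for Gaussian white noise. If $\xi_t=u_tx_{t,j}$, the covariance of $|\xi_0\xi_k|$ and $|\xi_k\xi_{2k}|$ is the same positive number for all $k\ge1$.} Neither enters the proof of their HAC bound. They serve to make $T^{-1/2}\sum_tV_t$ asymptotically normal. In our examples $(V_t)$ is i.i.d.\ or a finite moving average, possibly with random coefficients.

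\subsection{Lower bound for the long-run variance}

\begin{theorem}\label{thm:lower}
Suppose that $a\le\varsigma+1/2$ and $s\log T=o(T)$. There is $c>0$ such that, with $r_T$ as in \eqref{eq:rate},
\[
\liminf_{T\to\infty}\ \inf_{\tilde\Xi}\ \sup_{P\in\mathcal P(s,p)}P\big(|\tilde\Xi-\Xi|\ge c\,r_T\big)\ge\frac13,
\]
where $\tilde\Xi$ ranges over all estimators based on $(y_t,z_t,x_t)_{t\in[T]}$. The bound holds even if the estimator is given $\theta$, $\gamma$, $\Sigma$, and a set of $s$ indices containing the support of $\beta$.
\end{theorem}

Two effects combine. Each of $s$ sample scores fluctuates by $T^{-1/2}$, and nothing stops them from fluctuating together. Hence $\beta$ is uncertain by $\sqrt{s/T}$ along a \emph{fixed} direction. Moreover, $\Xi$ is sensitive to $\beta$ at first order. When the controls carry $L\le s$ lags of the score, its gradient can have length of order $\sqrt L$ and point in that same direction. The product is $\sqrt{Ls/T}$, and Assumption~\ref{as:auto} allows $L$ to be as large as $(T/s)^{1/(2\varsigma+1)}$.

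Some link between $a$ and $\varsigma$ is to be expected. When $\gamma=0$, the score $V_t$ is proportional to one of the mixing products, so a large $a$ forces more smoothness than Assumption~\ref{as:auto} asks for.

\subsection{HAC estimator}

Let $\hat u_t$ be the residuals from minimizing $\|y-\theta z-\X\beta\|_T^2+2\lambda(|\theta|+|\beta|_1)$, where $\X$ has rows $x_t^\top$. Let $\hat v_t$ be the residuals from minimizing $\|z-\X\gamma\|_T^2+2\lambda|\gamma|_1$, and put $\hat\sigma^2=\|\hat v\|_T^2+\lambda|\hat\gamma|_1$. The estimator of BGS, in its LASSO version, is
\[
\hat\Xi=\frac{1}{\hat\sigma^4T}\sum_{t,r=1}^TK\left(\frac{t-r}{M}\right)\hat u_t\hat v_t\hat u_r\hat v_r .
\]

\begin{assumption}[Kernel]\label{as:kernel}
$K:\R\to[-1,1]$ is even, $|1-K(x)|\lesssim|x|^\varsigma$, and $|K(x)|\lesssim(1+x^2)^{-1}$. Moreover, $K(x)=\int e^{\mathrm ix\omega}\hat K(\omega)\,\mathrm d\omega$ with $|\hat K(\omega)|\lesssim(1+\omega^2)^{-1}$.
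\end{assumption}

This covers the Bartlett kernel for $\varsigma\le1$, the Parzen and quadratic spectral kernels for $\varsigma\le2$, and the trapezoidal flat-top kernel for every $\varsigma$; see \citet{politis}.

\begin{assumption}[Rates and regularization]\label{as:rates}
(i) $s\log T=o(\sqrt T)$. (ii) For some fixed $\kappa\in(2,a+1)$ and $\mu\in(2,b+1)$, $pT^{1-\kappa/2}\to0$ and $s^\mu p^2T^{1-\mu}\to0$. (iii) $\lambda=A\sqrt{\log T/T}$ for a sufficiently large constant $A$.
\end{assumption}

Up to logarithms, these are the rate conditions in Assumptions 2.3--2.5 of BGS. We do not need their additional condition $s^\kappa pT^{1-4\kappa/5}\to0$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:kernel} and \ref{as:rates} hold, $M\ge1$, and $Ms\log^2T\le T$. Then, uniformly over $\mathcal P(s,p)$,
\[
|\hat\Xi-\Xi|=O_P\left(M^{-\varsigma}+\sqrt{\frac{M\log T}{T}}+\sqrt{\frac{s(M\wedge s)}{T}}\,\log T\right).
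\]
In particular, $|\hat\Xi-\Xi|=O_P(r_T\log T)$ for the bandwidth
\[
M=\begin{cases}T^{1/(2\varsigma+1)}&\text{if } s\le T^{1/(2\varsigma+2)},\\ (T/s)^{1/(2\varsigma+1)}&\text{otherwise.}\end{cases}
\]
\end{theorem}

When both theorems apply, no bias correction or sample splitting can improve the worst-case rate of $\hat\Xi$ by more than a factor $\log T$. For $\varsigma=2$, $a=5/2$, and large $b$, they apply whenever $s\log T=o(\sqrt T)$ and $p\le T^{3/4-\epsilon}$ for some $\epsilon>0$. For $a>3$, large $b$, and $\varsigma\ge a-1/2$, they also cover $p>T$, with a flat-top kernel.

BGS suggest that the bandwidth should depend on the sparsity. Theorem~\ref{thm:upper} shows that the classical bandwidth attains the rate up to $s=T^{1/(2\varsigma+2)}$, although the rate itself starts to deteriorate at $s=T^{1/(4\varsigma+2)}$. Table~\ref{tab:rates} compares the exponents.

\begin{table}[ht]
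\centering
\begin{tabular}{lccccc}
\hline
Sparsity $s$ & $1$ & $T^{1/10}$ & $T^{1/6}$ & $T^{1/3}$ & $T^{9/20}$\\ \hline
Bound \eqref{eq:bgs} at its best bandwidth & $1/3$ & $4/15$ & $2/9$ & $1/9$ & $1/30$\\
Rate $r_T$ & $2/5$ & $2/5$ & $1/3$ & $4/15$ & $11/50$\\ \hline
\end{tabular}
\caption{Exponent $e$ in the rate $T^{-e}$ for $\varsigma=2$, ignoring logarithms.}
\label{tab:rates}
\end{table}

\subsection{Granger causality tests}

We turn to the sparsity condition of the central limit theorem. Let $\mathcal W(s)\subset\mathcal P(s,s)$ consist of the stationary laws with $p=s$ such that
\begin{itemize}
\item[(a)] $(x_t)$ is i.i.d.\ $N(0,I_s)$;
\item[(b)] for each $j\in[s]$, the process $(z_t,u_t,x_{t,j})$ is i.i.d.\ $N(0,I_3)$.
\end{itemize}
In this class $\Sigma=I$, $\gamma=0$, and $\Xi=1$ are known, and all the mixing coefficients in Assumption~\ref{as:data} vanish.

\begin{theorem}\label{thm:test}
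Suppose that $s\log T=o(T)$.
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is $c>0$ with the following property. For all large $T$, there are $P_0,P_1\in\mathcal W(s)$ with $\theta=0$ under $P_0$ and $\theta\ge c(T^{-1/2}+s/T)$ under $P_1$, such that the rejection probabilities of any test under $P_0$ and $P_1$ differ by at most $\epsilon$.
\item[(ii)] The least-squares estimator of $\theta$ has error $O_P(T^{-1/2}+s/T)$ uniformly over $\mathcal W(s)$.
\end{itemize}
\end{theorem}

In this range, root-$T$ inference over $\mathcal W(s)$ is thus possible if and only if $s=O(\sqrt T)$. BGS restrict the larger of the sparsities of $\beta$ and $\gamma$. Since $\gamma=0$ here, a restriction on the smaller one, or on their product, cannot take its place in our class.

\section{Recoupling of Gaussian designs}\label{sec:recoupling}

In this section, $\X$ is an $n\times s$ matrix with columns $\X_j$, and $z,u\in\R^n$. For $s\rho^2<1$, let $Q_\pm$ be the law of $(\X,z,u)$ given by
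\[
u=\pm\rho\,\X\one+\sqrt{1-s\rho^2}\;e,
\]
where all entries of $\X$, $z$, and $e$ are independent standard normals.

\begin{theorem}\label{thm:recouple}
For every $\epsilon>0$ there is $\eta\in(0,1)$ with the following property. Let $n\ge3$, $s\log n\le\eta n$, and $|\delta|,|\zeta|,|\rho|\le\eta/\sqrt n$, and put $\vartheta=-s\delta\zeta$. Then there are laws $P_+$ and $P_-$ of $(\X,z,u)$ such that
\begin{itemize}
\item[(i)] $\X$, and each triple $(\X_j,z,u)$, has the same law under $P_\pm$ as under $Q_\pm$;
\item[(ii)] if $y=\pm(\vartheta z+\delta\X\one)+u$ under $P_\pm$, the two laws of $(\X,z,y)$ are within $\epsilon$ in total variation.
\end{itemize}
\end{theorem}

With independent Gaussian errors, the coefficient vectors $\delta\one$ and $-\delta\one$ can be told apart as soon as $\delta\sqrt{ns}\to\infty$. After recoupling they remain indistinguishable up to $\delta=\eta/\sqrt n$, which is larger by a factor of order $\sqrt s$. The equalities in (i) are exact, so every assumption on those marginals is inherited unchanged.

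The proof builds a random Gram matrix whose entries are, one control at a time, plausible under both hypotheses. It gives this matrix most of the probability and uses the rest to repair the marginals. Repairing low-order marginals with a small mixture component is an idea from work on limited independence; see \citet{agm} and \citet{oz}. For stationary counterexamples built on pairwise independence, see \citet{janson}.

\section{Conclusion}\label{sec:conclusion}

With light tails, the HAC bound of BGS can be improved by a power of $T$ without changing the estimator. Under the conditions of Theorems~\ref{thm:lower} and \ref{thm:upper}, it cannot be improved further by more than a factor $\log T$. The square-root restriction on the sparsity is also necessary under coordinatewise mixing, up to logarithms. Neither limit is due to model selection, since both hold when the relevant controls are known. We have not determined the exact logarithmic factor, or whether polynomial tails make the optimal rate slower.

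\appendix
\section{Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The lower bounds use Theorem~\ref{thm:recouple} and two lemmas, which are proved at the end.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that two laws of the sample are within $1/3$ in total variation and their values of $\Xi$ differ by $2r$. Then any estimator errs by at least $r$ with probability at least $1/3$ under one of them. We construct such a pair for each term of \eqref{eq:rate}. Within each pair, the laws share $\theta$, $\gamma$, $\Sigma$, and the support of $\beta$.

\medskip\noindent\emph{Step 1: two reference processes.} Take $\eta$ from Theorem~\ref{thm:recouple} with $\epsilon=1/10$, and put
\begin{gather*}
L=s\wedge\lfloor(T/s)^{1/(2\varsigma+1)}\rfloor,\qquad m=\lfloor s/L\rfloor,\qquad s_0=mL\in[s/2,s],\\
\delta=\frac{\eta}{2\sqrt{10T}},\qquad \rho=(2-1/m)\delta,\qquad \psi=\delta\sqrt m .
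\end{gather*}
Then
\begin{equation}\label{eq:small}
\psi L^{\varsigma+1}=\delta\sqrt{s_0}\,L^{\varsigma+1/2}\le1 .
\end{equation}
Let $\theta=0$, let $\beta_j=\pm\delta$ for $j\le s_0$, and let $\beta_j=0$ otherwise. The sign indexes the two hypotheses. Controls with $j>s_0$ are standard Gaussian white noises, independent of each other and of everything else.

Take mutually independent variables as follows: $I_t$ is Bernoulli$(1/2)$, $z_t$ and $Y_t$ are symmetric signs, and $\varepsilon_{t,j}$ are signs with mean $m^{-1/2}$. Put $k(j)=\lceil j/m\rceil\in[L]$ for $j\le s_0$. There are two kinds of dates.
\begin{itemize}
\item If $I_t=1$, the date is \emph{Gaussian}. The vector $((x_{t,j})_{j\le s_0},u_t)$ is a fresh copy of a row of $(\X,u)$ under $Q_\pm$, with $s_0$ columns, and $y_t=x_t^\top\beta+u_t$.
\item If $I_t=0$, the date is \emph{binary}. We set $y_t=z_tY_t$, $x_{t,j}=z_tY_{t-k(j)}\varepsilon_{t,j}$ for $j\le s_0$, and $u_t=y_t-x_t^\top\beta$.
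\end{itemize}

On binary dates $\E[y_tx_{t,j}]=0$. For distinct $j,l\le s_0$, the moment $\E[x_{t,j}x_{t,l}]$ equals $1/m$ if $k(j)=k(l)$ and zero otherwise. So for $j\le s_0$, the product $u_tx_{t,j}$ has mean $\mp\rho$ on binary dates and $\pm\rho$ on Gaussian dates. Hence $\E[u_tx_t]=0$. Also $\E[u_tz_t]=0$ and $\E[z_tx_t]=0$. Thus $(0,\beta)$ is the projection coefficient, $\gamma=0$, $v_t=z_t$, and $V_t=z_tu_t$. The Gaussian dates give $\Sigma\succeq I/2$, so Assumption~\ref{as:cov} holds.

\medskip\noindent\emph{Step 2: Assumption~\ref{as:data}.} On binary dates,
\[
x_t^\top\beta=\pm\delta z_t\Big(\sqrt m\sum_{k=1}^LY_{t-k}+\sum_{j\le s_0}Y_{t-k(j)}(\varepsilon_{t,j}-m^{-1/2})\Big).
\]
By Hoeffding's lemma this is sub-Gaussian with variance proxy $2\delta^2s_0\le2$, which gives (i).

For $k\ne k'$ the sequence $(Y_{t-k}Y_{t-k'})_t$ is i.i.d. Therefore every product of two regressors is an i.i.d.\ sequence. This covers (iii), as well as $(v_tx_{t,j})$ and $(v_t^2)$.

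Now let $f_t$ be any one regressor and $\xi_t=u_tf_t$. Define $\xi_t^\circ=\xi_t$ on Gaussian dates and $\xi_t^\circ=y_tf_t$ on binary dates. Let $\mathcal F_t$ be generated by all variables drawn up to date $t$. Because $Y_t$ is a fresh symmetric sign, $\xi_t^\circ$ is independent of $\mathcal F_{t-1}$. Moreover $\E|\xi_t-\xi_t^\circ|\lesssim\delta\sqrt{s_0}$, and $(\xi_r)_{r>t+L}$ is independent of $\mathcal F_t$. Lemma~\ref{lem:tau} and \eqref{eq:small} give
\[
\tau_k\lesssim\delta\sqrt{s_0}\;1\{k\le L\}\le k^{-\varsigma-1/2}\le k^{-a}.
\]

\medskip\noindent\emph{Step 3: Assumption~\ref{as:auto} and the gap.} We can write $V_t=\sum_{k=0}^L\alpha_{t,k}Y_{t-k}$, where
\[
\alpha_{t,0}=1-I_t+I_tY_tz_tu_t,\qquad \alpha_{t,k}=\mp(1-I_t)\,\delta\sum_{j:k(j)=k}\varepsilon_{t,j}\quad(k\ge1).
\]
The signs $(Y_tz_t)$ are independent of $(Y_t)$, so the vectors $\alpha_t$ are i.i.d.\ and independent of $(Y_t)$. Their means are $\E\alpha_{t,0}=1/2$ and $\E\alpha_{t,k}=\mp\psi/2$. It follows that $\Gamma_0$ is the same under both hypotheses, that $\Gamma_k=0$ for $k>L$, and that
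\[
\Gamma_k=\tfrac14\big(\mp\psi+(L-k)\psi^2\big),\qquad 1\le k\le L .
\]
By \eqref{eq:small}, $\sum_k|k|^\varsigma|\Gamma_k|\le1$. The two long-run variances differ by
\begin{equation}\label{eq:gap}
\Xi_--\Xi_+=L\psi=\delta\sqrt{Ls_0}\ \ge\ c\min\big\{s/\sqrt T,\ (s/T)^{\varsigma/(2\varsigma+1)}\big\}.
\end{equation}

For the fourth-order condition, put $c_k=(\E\alpha_{t,k}^4)^{1/4}$. Then $\sum_kc_k\lesssim1+L\psi\le2$. Expand $\Cov(V_0V_k,V_tV_r)$ over the four lags $k_1,\dots,k_4$. The corresponding signs $Y$ have dates $i_1=-k_1$, $i_2=k-k_2$, $i_3=t-k_3$, and $i_4=r-k_4$. A term vanishes unless
\[
\{i_1,i_2\}=\{i_3,i_4\},\qquad\text{or}\qquad i_1=i_2,\ \ i_3=i_4,\ \ \{t,r\}\cap\{0,k\}\ne\emptyset .
\]
For given lags, at most six pairs $(t,r)$ qualify, and each term is at most $2c_{k_1}c_{k_2}c_{k_3}c_{k_4}$ in absolute value. The sum over $(t,r)$ is therefore at most $12(\sum_kc_k)^4\lesssim1$. All constants in these verifications are absolute, so both reference processes belong to $\mathcal P(s,p)$.

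\medskip\noindent\emph{Step 4: recoupling.} Cut $\Z$ into consecutive blocks of length $10T$, with an independent and uniformly distributed origin. Condition on the origin and on all of $I_t,z_t,Y_t,\varepsilon_{t,j}$. In a block with $n$ Gaussian dates, the first $s_0$ controls and the errors on these dates are distributed as $(\X,u)$ under $Q_\pm$. Whenever $n\ge3T$, draw them instead from the law $P_\pm$ of Theorem~\ref{thm:recouple} with $\zeta=0$, discarding its column $z$. Do so independently across blocks, keeping $y_t=x_t^\top\beta+u_t$. The theorem applies for large $T$, because $\delta,\rho\le\eta/\sqrt{10T}$ and $s_0\log T=o(T)$.

The new process is stationary. By part (i) of the theorem, the law of $(z_t,x_t)_{t\in\Z}$ is unchanged, and so is that of $(z_t,u_t,x_{t,j})_{t\in\Z}$ for each $j$. The orthogonality conditions, Assumptions~\ref{as:data}--\ref{as:auto}, and $\Xi$ depend only on these laws and on $\beta$. So both new processes belong to $\mathcal P(s,p)$ and satisfy \eqref{eq:gap}.

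The observations on binary dates do not depend on the hypothesis. With probability at least $9/10-o(1)$, the sample lies inside one block with $n\ge3T$. By part (ii) of the theorem, the two laws of the sample are within $1/5+o(1)$ in total variation. This gives the second term of \eqref{eq:rate}.

\medskip\noindent\emph{Step 5: the classical term.} This is the usual Gaussian argument, checked for our class. Take independent i.i.d.\ sequences of symmetric signs $z_t$, controls $x_t\sim N(0,I_p)$, and $e_t\sim N(0,1)$. Let
\[
y_t=u_t=z_tV_t,\qquad V_t=e_t+\psi\sum_{k=1}^Le_{t-k},
\]
where now $L=\lfloor T^{1/(2\varsigma+1)}\rfloor$ and $\psi\in\{0,c/\sqrt{TL}\}$. For $c\le1$ we again have $\psi L^{\varsigma+1}\le1$. The mixing and smoothness conditions follow as above, with $\xi_t^\circ=z_te_tf_t$. The fourth-order sum is at most $2(\sum_k|\Gamma_k|)^2$ by Isserlis' formula.

The values $\Xi=(1+L\psi)^2$ differ by at least $2c\sqrt{L/T}$. The covariance matrix of $(V_t)_{t\in[T]}$ differs from the identity by $O(L\psi)=o(1)$ in operator norm, and by $O(\psi\sqrt{TL})=O(c)$ in Frobenius norm. The Kullback--Leibler divergence is thus $O(c^2)$. For small $c$, Pinsker's inequality completes the proof.
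\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the Fuk--Nagaev inequality of BGS (Theorem 3.1 with Lemma A.1.2) in the following form. Let $(\xi_t)$ be centered and stationary, with bounded moments of every order and $\tau_k\lesssim k^{-a}$, where $a>1$. Then for every $\kappa\in(2,a+1)$, all weights $|\omega_t|\le1$, and all $x\ge1$,
\begin{equation}\label{eq:fn}
\Pr\Big(\Big|\sum_{t=1}^T\omega_t\xi_t\Big|>x\Big)\lesssim Tx^{-\kappa}+\exp(-cx^2/T).
\end{equation}
Weights are allowed because their inequality does not require stationarity, and weighting increases neither the $\tau_k$ nor the absolute covariances.

\medskip\noindent\emph{Step 1: the two regressions.} By \eqref{eq:fn}, its analogue for $(b,\mu)$, and Assumptions~\ref{as:data} and \ref{as:rates}, the following hold with probability tending to one:
\begin{itemize}
\item $|\langle u,z\rangle_T|$, $|\langle u,\X_j\rangle_T|$, and $|\langle v,\X_j\rangle_T|$ are at most $\lambda/2$ for all $j$;
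\item the sample version of $\Sigma$ is entrywise within $c/s$ of $\Sigma$, for any fixed $c>0$;
\item all of $|u_t|,|v_t|,|x_{t,j}|$ with $t\in[T]$ are at most $B=C\sqrt{\log T}$.
\end{itemize}
On this event, the standard LASSO inequalities \citep[Theorem 6.1 and Corollary 6.8]{bvdg} give
\begin{equation}\label{eq:lasso}
|\hat\beta-\beta|_1+|\hat\gamma-\gamma|_1\lesssim s\lambda,\qquad \|\hat u-u\|_T+\|\hat v-v\|_T\lesssim\sqrt s\,\lambda .
\end{equation}
In particular, $\max_t|\hat v_t-v_t|\lesssim s\lambda B=o(1)$. Since $\|v\|_T^2=\sigma^2+O_P(T^{-1/2})$, $\|\hat v\|_T^2=\|v\|_T^2+O(s\lambda^2)$, and $|\hat\gamma|_1\lesssim1$, we have $\hat\sigma^2=\sigma^2+O_P(\lambda)$. Also $\sigma^2\ge1/C_0$.

The first-order conditions of the LASSO imply $|\langle v,\hat u\rangle_T|\le(1+|\gamma|_1)\lambda$, and the same bound holds for $|\langle v,u\rangle_T|$. Therefore
\[
(\hat\theta-\theta)\langle v,z\rangle_T=\langle v,u-\hat u\rangle_T-\langle v,\X(\hat\beta-\beta)\rangle_T=O(\lambda).
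\]
As $\langle v,z\rangle_T=\sigma^2+o_P(1)$, we get $\hat\theta-\theta=O_P(\lambda)$.

\medskip\noindent\emph{Step 2: a seminorm.} As in \citet{dd}, we use the Fourier representation of the kernel. Put $\mathcal Q(f,g)=T^{-1}\sum_{t,r}K((t-r)/M)f_tg_r$, and define the seminorm $N$ by
\[
N(f)^2=\int\Big|\frac1{\sqrt T}\sum_{t=1}^Tf_te^{\mathrm it\omega/M}\Big|^2\frac{\mathrm d\omega}{\pi(1+\omega^2)}=\frac1T\sum_{t,r=1}^Te^{-|t-r|/M}f_tf_r .
\]
The first expression, Assumption~\ref{as:kernel}, and the Cauchy--Schwarz inequality give $|\mathcal Q(f,g)|\lesssim N(f)N(g)$. The second gives $N(f)^2\le3M\|f\|_T^2$ and $\E N(V)^2\le\sum_k|\Gamma_k|\lesssim1$.

Let $\xi$ be one of the $2p$ series $(u_tx_{t,j})$ and $(v_tx_{t,j})$, and let $F(\omega)=T^{-1/2}\sum_t\xi_te^{\mathrm it\omega/M}$. Apply \eqref{eq:fn} to the real and imaginary parts and integrate the tail. For $C$ large, this gives $\E(|F(\omega)|^2-C\log T)_+\lesssim T^{1-\kappa/2}$ for every $\omega$. By Jensen's inequality the same bound holds with $N(\xi)^2$ in place of $|F(\omega)|^2$. Summing over the $2p$ series,
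\begin{equation}\label{eq:maxN}
\max_j\big\{N(u\X_j)+N(v\X_j)\big\}=O_P(\sqrt{\log T}),
\end{equation}
where products of series are taken date by date.

\medskip\noindent\emph{Step 3: the effect of the residuals.} Write
\[
D=\hat u\hat v-uv=(\hat u-u)v+u(\hat v-v)+(\hat u-u)(\hat v-v).
\]
We bound $N(D)$ in two ways. First, by \eqref{eq:lasso},
\[
N(D)\le\sqrt{3M}\,\|D\|_T\lesssim B\sqrt{Ms}\,\lambda\lesssim\sqrt{Ms/T}\,\log T\le1 .
\]
Second, by the triangle inequality, \eqref{eq:lasso}, and \eqref{eq:maxN},
\begin{align*}
N(D)&\le|\hat\theta-\theta|N(zv)+|\hat\beta-\beta|_1\max_jN(v\X_j)+|\hat\gamma-\gamma|_1\max_jN(u\X_j)\\
&\qquad+\sqrt{3M}\,\|\hat u-u\|_T\max_t|\hat v_t-v_t|\\
&=O_P\big(\sqrt M\lambda+s\lambda\sqrt{\log T}+s\lambda\cdot B\sqrt{Ms}\,\lambda\big)
=O_P\big(\sqrt M\lambda+s\log T/\sqrt T\big).
\end{align*}
Now $|\mathcal Q(\hat u\hat v,\hat u\hat v)-\mathcal Q(uv,uv)|\lesssim N(D)\{2N(uv)+N(D)\}$. Together with the bound on $\hat\sigma^2$, this yields
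\[
|\hat\Xi-\mathcal Q(V,V)|=O_P\Big(\sqrt{M\log T/T}+\sqrt{s(M\wedge s)/T}\,\log T\Big).
\]

\medskip\noindent\emph{Step 4: the infeasible estimator.} By Assumptions~\ref{as:auto} and \ref{as:kernel}, the variance of $\mathcal Q(V,V)$ is at most $C_0T^{-1}\sum_k|K(k/M)|\lesssim M/T$. Its absolute bias is at most
\[
\sum_k\big\{|1-K(k/M)|+(|k|/T)\wedge1\big\}|\Gamma_k|\lesssim M^{-\varsigma}+T^{-1/2}.
\]
This proves the first claim. The stated bandwidth satisfies $Ms\le T^{5/6}$ for large $T$. The second claim follows by substitution, since $s/\sqrt T\le(s/T)^{\varsigma/(2\varsigma+1)}$ exactly when $s\le T^{1/(2\varsigma+2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(i) If $s\le\sqrt T$, take all series independent, $\beta=0$, and $\theta\in\{0,\epsilon/\sqrt T\}$. The Kullback--Leibler divergence is $\epsilon^2/2$, and Pinsker's inequality applies.

If $s>\sqrt T$, let $J=\lceil2/\epsilon\rceil$ and $n=JT$. Apply Theorem~\ref{thm:recouple} with tolerance $\epsilon/2$, $\rho=0$, and $\delta=\zeta=\eta/\sqrt n$. Concatenate independent blocks with law $P_\pm$, and shift the origin uniformly at random. By part (i) of that theorem, both processes belong to $\mathcal W(s)$. Their coefficients are $\theta=\mp\eta^2s/n$.

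The sample lies within one block with probability at least $1-1/J$, so its two laws are within $\epsilon$ in total variation. Replacing $y_t$ by $y_t+(\eta^2s/n)z_t$ under both laws preserves this distance. It moves the coefficients to $0$ and $2\eta^2s/(JT)$.

(ii) Let $\Pi$ be the projection on the columns of $\X$. The estimation error is
\[
\frac{z^\top u-z^\top\Pi u}{z^\top z-z^\top\Pi z}.
\]
The smallest eigenvalue of $\X^\top\X$ exceeds $T/2$ with probability tending to one, and $\E|\X^\top z|_2^2=\E|\X^\top u|_2^2=sT$. Hence $z^\top\Pi u$ and $z^\top\Pi z$ are $O_P(s)$. Finally, $z^\top u=O_P(\sqrt T)$ and $z^\top z/T\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recouple}]
We may assume $\epsilon<1$. Put $\epsilon_0=\epsilon/5$. We choose $\eta\le1/4$ in Step 3 and prove the conclusion for large $n$, along any sequence with $s\log n/n\to0$ and $|\delta|,|\zeta|,|\rho|\le\eta/\sqrt n$. The statement then follows after decreasing $\eta$. Write $(\bar\delta,\bar\zeta,\bar\rho)=\sqrt n(\delta,\zeta,\rho)$, and note that $n\vartheta=-s\bar\delta\bar\zeta$ and $\vartheta\to0$.

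Let $W=(z,u)$. We describe the Gram matrix of $(\X,W)$ by
\[
S=\X^\top\X,\qquad H=W^\top W,\qquad w_j=W^\top\X_j/|\X_j|_2\in\R^2,\quad j\in[s].
\]
We identify symmetric $2\times2$ matrices with vectors in $\R^3$, ordered as entries $11,12,22$, and put $h=(H-nI_2)/\sqrt n$. Let $\phi_2$ and $\phi_3$ be the densities of $N(0,I_2)$ and $N(0,\mathrm{diag}(2,1,2))$.

\medskip\noindent\emph{Step 1: a good set of designs.} Put $r_j=\X_j^\top\X\one/(\sqrt n|\X_j|_2)$. There is a set $\mathcal S$ of values of $S$, with probability tending to one, on which the following hold uniformly. The matrix with entries $S_{jl}/\sqrt{S_{jj}S_{ll}}$ has no eigenvalue below $1/2$, and
\begin{equation}\label{eq:design}
\max_j|r_j|\le2,\qquad \frac{|\X\one|_2^2}{n}=s+o(\sqrt n),\qquad \sum_j\frac{|\X_j|_2}{\sqrt n}=s+o(\sqrt n).
\end{equation}
Indeed, $S/n-I\to0$ in operator norm, in probability, because $s=o(n)$. Next, $r_j-|\X_j|_2/\sqrt n\sim N(0,(s-1)/n)$, and $s\log n=o(n)$. The errors in the last two expressions are $O_P(s/\sqrt n)$.

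\medskip\noindent\emph{Step 2: the Gaussian marginals.} Work under $Q_\pm$, given $\X$ with $S\in\mathcal S$. Let $\Omega=\mathrm{diag}(1,1-s\rho^2)$, which tends to $I_2$. Choose an orthonormal basis of $\R^n$ that starts with $\X_j/|\X_j|_2$ and has $\X\one$ in the span of its first two vectors. In this basis the rows of $W$ are independent normal vectors with covariance $\Omega$:
\begin{itemize}
\item the first row is $w_j$, with mean $(0,\pm\bar\rho r_j)$;
\item the second has mean $(0,m_j)$, where $m_j^2=\rho^2|\X\one|_2^2-\bar\rho^2r_j^2=s\bar\rho^2+o(\sqrt n)$;
\item the other $n-2$ rows are centered.
\end{itemize}
The outer product of the second row is $\mathrm{diag}(0,m_j^2)+O_P(1+|m_j|)=n(I_2-\Omega)+o_P(\sqrt n)$. Let $G$ be the sum of the outer products of the centered rows. Then
\[
h=\frac{w_jw_j^\top}{\sqrt n}+\frac{G-(n-2)\Omega}{\sqrt n}+o_P(1),
\]
and the three terms are independent.

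The local limit theorem says that the density of a standardized i.i.d.\ sum with finite nonsingular covariance converges uniformly to the normal density, provided some partial sum has a bounded density \citep[Theorem 19.1]{br}. A $2\times2$ Wishart matrix with three degrees of freedom has a bounded density. After rescaling by $\Omega$, the density of the middle term therefore converges uniformly to $\phi_3$. Convolution with the last term preserves this convergence.

The law of $(h,w_j)$ depends on $\X$ only through $S$. We conclude that its conditional density given $S$ is
\begin{equation}\label{eq:target}
(1+o(1))\,\phi_3(h)\,\phi_2\big(w-(0,\pm\bar\rho r_j)\big),
\end{equation}
uniformly over $j$, over $S\in\mathcal S$, and over $(h,w)$ in compact sets.

\medskip\noindent\emph{Step 3: a common component.} Let $(S,H^\circ,w_1^\circ,\dots,w_s^\circ)$ be the same coordinates for the Gram matrix of $(\X,z,y)$. For a constant $R$, define a law $\nu$ on these coordinates as follows. The matrix $S$ has its Wishart law, and
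\[
w_j^\circ=(\bar\zeta,0)+\xi_j,\qquad H^\circ=\mathrm{diag}\big(n,\ n-s\bar\delta^2+n\vartheta^2\big)+\sqrt n\,h^\circ .
\]
Here $S,h^\circ,\xi_1,\dots,\xi_s$ are independent. The vectors $\xi_j$ and $h^\circ$ have densities $\phi_2$ and $\phi_3$ conditioned on Euclidean norm at most $R$. Let $\pi_R$ be the product of these two conditioning probabilities.

Under either hypothesis, the substitution $u=y\mp(\vartheta z+\delta\X\one)$ acts as a bijection on Gram coordinates. With $A_i=\delta\sum_j|\X_j|_2w^\circ_{j,i}$, it reads
\begin{align*}
w_j&=\big(w_{j,1}^\circ,\ w_{j,2}^\circ\mp\vartheta w_{j,1}^\circ\mp\bar\delta r_j\big),\\
H_{11}&=H_{11}^\circ,\qquad H_{12}=H_{12}^\circ\mp(\vartheta H_{11}^\circ+A_1),\\
H_{22}&=H_{22}^\circ\mp2(\vartheta H_{12}^\circ+A_2)+\vartheta^2H_{11}^\circ+2\vartheta A_1+\delta^2|\X\one|_2^2 .
\end{align*}
Given $S\in\mathcal S$, each $A_i$ has variance $O(s)=o(n)$ under $\nu$. By \eqref{eq:design}, there is an event $E\subset\{S\in\mathcal S\}$, determined by $S$ and the $w_j^\circ$, such that $\nu(E)\to1$ and, uniformly on $E$,
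\[
A_1=-n\vartheta+o(\sqrt n),\qquad A_2=o(\sqrt n).
\]
Substituting, the deterministic terms cancel, and on $E$
\[
h=\big(h_{11}^\circ,\ \ h_{12}^\circ\mp\vartheta h_{11}^\circ,\ \ h_{22}^\circ\mp2\vartheta h_{12}^\circ+\vartheta^2h_{11}^\circ\big)+o(1),
\]
where the remainder does not involve $h^\circ$.

Given $S$ and all the $w_l^\circ$, the map $h^\circ\mapsto h$ is thus affine, has determinant one, and tends to the identity. Given $S$, the map $\xi_j\mapsto w_j$ is affine with determinant one, and it moves points of norm at most $R$ by at most $3\eta+o(1)$. So under $\nu$ restricted to $E$, the conditional density of $(h,w_j)$ given $S$ vanishes unless $|h|_2,|w|_2\le R+1$. On that set, its ratio to \eqref{eq:target} is at most
\[
(1+o(1))\,\pi_R^{-1}\exp\{6\eta(R+1)\}.
\]
Choose $R$ large and then $\eta$ small, so that this is eventually below $1/(1-\epsilon_0)$.

Let $\nu_\pm$ be the image of $(1-\epsilon_0)\nu|_E$ under the substitution. We have shown that, for every $j$, the $(S,H,w_j)$-marginal of $\nu_\pm$ is at most that of $Q_\pm$.

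\medskip\noindent\emph{Step 4: repairing the marginals.} Put $U=(S,H)$ and
\[
\mathcal U=\{S\in\mathcal S,\ H\succeq nI_2/2\},\qquad \mathcal A=\{w:|w|_2^2\le n/(8s)\},\qquad \mathcal K=\mathcal U\times\mathcal A^s .
\]
For large $n$, the measure $\nu_\pm$ is concentrated on $\mathcal K$. Every point of $\mathcal K$ describes a positive definite Gram matrix, because the Schur complement of $S$ is at least $H-2\sum_j|w_j|_2^2I_2\succeq nI_2/4$. By the normality of $w_j$ in Step 2,
\[
Q_\pm\big(U\in\mathcal U,\ w_j\notin\mathcal A\text{ for some }j\big)\lesssim s\,e^{-cn/s}=o(1/s).
\]
Lemma~\ref{lem:glue}, with tolerance $\epsilon_0$, gives a law $\tilde P_\pm$ on positive definite Gram matrices with the same $(S,H,w_j)$-marginals as $Q_\pm$. It dominates a part of $\nu_\pm$ of mass at least $1-2\epsilon_0-o(1)$.

Undo the two substitutions. The resulting laws of the Gram matrix of $(\X,z,y)$ each dominate a part of the same probability $\nu$ with that mass. They are therefore within $4\epsilon_0+o(1)\le\epsilon$ in total variation.

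\medskip\noindent\emph{Step 5: from Gram matrices to data.} Draw a Gram matrix $\mathbf G$ from $\tilde P_\pm$. Independently, draw a uniformly distributed $n\times(s+2)$ matrix $O$ with orthonormal columns. Let $P_\pm$ be the law of $(\X,z,u)=O\mathbf G^{1/2}$.

If the law of a random matrix is invariant under left multiplication by orthogonal matrices, then, given its Gram matrix, it is uniform on the corresponding orbit. Both $P_\pm$ and $Q_\pm$ have this invariance. The Gram matrices of $\X$ and of $(\X_j,z,u)$ are functions of $(S,H,w_j)$, which proves (i). The law of $(\X,z,y)$ is invariant too, so (ii) follows from Step 4.
\end{proof}

The first lemma bounds the mixing coefficients of a perturbed independent sequence.

\begin{lemma}\label{lem:tau}
Let $(\xi_t)$ and $(\xi_t^\circ)$ be adapted to a filtration $(\mathcal F_t)$, with $\xi_t^\circ$ independent of $\mathcal F_{t-1}$ and $\E|\xi_t-\xi_t^\circ|\le d$ for all $t$. Then the coefficients of $(\xi_t)$ satisfy $\tau_k\le2d$ for all $k\ge1$.
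\end{lemma}

\begin{proof}
The sequence $(\xi_r^\circ)_{r>t}$ is independent of $\mathcal F_t\supset\mathcal M_t$. So for every $1$-Lipschitz $f$, the difference in the definition of $\tau_k$ is at most
\[
\sum_{i=1}^l\big\{\E[|\xi_{t_i}-\xi_{t_i}^\circ|\,|\,\mathcal M_t]+\E|\xi_{t_i}-\xi_{t_i}^\circ|\big\}.
\]
This bound does not depend on $f$, and its mean is at most $2ld$.
\end{proof}

The second lemma completes a measure to a law with prescribed marginals, without changing anything outside a product set. For a measure on points $(U,w_1,\dots,w_s)$ of a Euclidean space, the subscript $j$ denotes its $(U,w_j)$-marginal.

\begin{lemma}\label{lem:glue}
Let $Q$ be a probability. Let $\nu$ be a measure concentrated on $\mathcal K=\mathcal U\times\mathcal A^s$, with $\nu_j\le Q_j$ for all $j$. Put $\Delta=Q(\{U\in\mathcal U\}\setminus\mathcal K)$. For every $\epsilon\in(0,1)$, there are a probability $P$ and a measure $\nu'\le\nu$ such that $P_j=Q_j$ for all $j$, $P=Q$ outside $\mathcal K$, $P\ge\nu'$, and
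\[
\nu'(\mathcal K)\ge\nu(\mathcal K)-\epsilon-s\Delta/\epsilon .
\]
\end{lemma}

\begin{proof}
Let $g_j=Q(\mathcal K^c\,|\,U,w_j)$, and let $\nu'$ be the restriction of $(1-\epsilon)\nu$ to $\{\max_jg_j\le\epsilon\}$. Markov's inequality gives $\nu(g_j>\epsilon)\le Q(U\in\mathcal U,\ g_j>\epsilon)\le\Delta/\epsilon$. This proves the bound on the mass. Moreover,
\[
\nu_j'\le(1-\epsilon)1\{g_j\le\epsilon\}Q_j\le(1-g_j)Q_j=(Q|_{\mathcal K})_j .
\]
The differences $(Q|_{\mathcal K})_j-\nu_j'$ are therefore nonnegative measures on $\mathcal U\times\mathcal A$, and they all have the same $U$-marginal. Let $\nu''$ be the measure on $\mathcal K$ that has these marginals and makes $w_1,\dots,w_s$ conditionally independent given $U$. Then $P=Q|_{\mathcal K^c}+\nu'+\nu''$ has the required properties.
\end{proof}

\end{document}
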